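# The size of smooth exact penalty formulas for degenerate finite minimax problems

Claude

*Autonomous unpublished manuscript*

Di Pillo, Grippo and Lucidi replaced the maximum of $m$ smooth functions of $n$ variables by a continuously differentiable exact penalty function, evaluated by solving one linear system. They assumed that the active gradients are affinely independent. We determine the cost of allowing $\delta\ge1$ independent affine relations among these gradients. We consider formulas with a fixed number of auxiliary variables and a fixed, sufficiently large number of stages of rational operations and sign tests, matrix inversions included. Exactness includes the absence of spurious stationary points in a level set. For $m=n+\delta+1$, the least size of an exact formula lies between two fixed positive powers of $\binom{n+\delta}{\delta}$. Thus polynomial size is possible precisely when $\min(n,\delta)$ stays bounded, and the size is exponential when $\delta=n$. The lower bound is unconditional and already holds for strongly convex quadratic functions.

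*Key words:* Minimax problems, exact penalty functions, degeneracy, lower bounds, algebraic complexity.

## 1. Introduction

Data fitting, worst-case design and nondifferentiable penalty methods lead to the minimization of functions

$$\phi(x)=\max_{1\le i\le m}f_i(x),\qquad x\in\mathbb R^n,$$

with smooth $f_i$. Di Pillo, Grippo and Lucidi [10] showed how to replace $\phi$ by a continuously differentiable function of $n+1$ variables that yields the same minimizers. Their function has two valuable features. It is given in closed form, with one linear system as its most expensive ingredient. Moreover, for small values of the penalty parameter, all its stationary points in a level set correspond to critical points of $\phi$. The global convergence of their algorithm rests on this second property.

These results require the active gradients to be affinely independent. The condition can fail in ordinary problems. For an $L_1$ fit written as a finite maximum, it fails as soon as two residuals vanish.

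An analogous condition occurs throughout the literature on differentiable exact penalties [9, 12, 13, 14]. It has been weakened at infeasible points [2, 16], but those works retain it at solutions. The function of Huyer and Neumaier [15] is of a different kind, as it need not be differentiable at solutions. For weakly convex $\phi$, the Moreau envelope is smooth and exact without any independence condition (see [11]), but each evaluation requires the solution of another minimax problem. On the negative side, Bertsekas [7] showed that classical exact penalties, which use only the constraint values, are in general nondifferentiable. His result does not apply to functions containing multiplier estimates.

We ask how far the assumption of [10] can be relaxed if both features are to be kept. We allow $\delta$ independent affine relations among the active gradients, so that [10] is the case $\delta=0$. A closed form is modelled by $D$ stages of rational operations and sign tests, each of size at most $S$, with $q$ auxiliary variables. A single stage may invert many matrices. For $r:=\min(n,\delta)\ge4$ and $m\ge n+\delta+1$, we prove that a continuously differentiable exact formula without spurious stationary points must satisfy

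$$S^{\,2(q+1)(D+5)^2}\ \ge\ \frac12\Big(\frac{n+\delta}{r}\Big)^{\lfloor r/4\rfloor}. \tag{1}$$

We also construct formulas of constant depth, with $q=0$, that match (1) up to a constant factor in the exponent when $m=n+\delta+1$. For each fixed $\delta$ they have polynomial size. We know of no earlier lower bound of this kind for exact penalty functions, and of no earlier construction of polynomial size that covers all problems with a given $\delta>0$.

Several of our tools have precedents. Counting connected components is a classical method in algebraic complexity [6], and our count by stages follows [4]. The closest earlier lower bound is that of Mulmuley [17], who derived bounds on parallel time from parametric linear programs with many breakpoints. Such programs appear in [1, 3, 18], and ours uses a variant of the relation between parabolas and sawtooth functions employed in [20]. Here we must also deal with stages of high degree, free auxiliary variables and a prescribed $\delta$. The upper bound starts from the dual subproblem of the linearization method [19], with a regularization that vanishes at solutions, in the spirit of [16].

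Section 2 defines formulas and exactness, and Section 3 proves (1). Section 4 constructs a function $P$ for degenerate problems, Section 5 proves its exactness, and Section 6 bounds its size.

## 2. Problem formulation and assumptions

The functions $f_i$ are twice continuously differentiable. We write $f=(f_1,\dots,f_m)'$, and $\nabla f$ for the matrix with columns $\nabla f_i$. We denote by $u$ a vector of ones, by $e_i$ the coordinate vectors, and by $\Delta$ the unit simplex of $\mathbb R^m$. Let $I_A(x):=\{i:f_i(x)=\phi(x)\}$.

A point $x$ is *critical* if no direction $d$ satisfies $\nabla f_i(x)'d<0$ for all $i\in I_A(x)$. By Gordan's theorem, this holds if and only if there is a *multiplier* at $x$, that is, a vector $\lambda\in\Delta$ supported on $I_A(x)$ with $\nabla f(x)\lambda=0$.

**Assumption 1.** Points $x_a,x_b$ are given such that $\phi(x_b)<\phi(x_a)$ and $\mathscr C:=\{x:\phi(x)\le\phi(x_a)\}$ is compact.

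The *defect* at $x$ is the dimension of the space of linear relations among the vectors $(\nabla f_i(x),-1)$, $i\in I_A(x)$.

**Assumption 2.** The defect is at most $\delta$ at every point of $\mathscr C$.

For $\delta=0$ these are the assumptions of [10]. We put $\mathscr E:=\{x:\phi(x)<\phi(x_a)\}$.

**Definition 2.1.** A *stage* transforms a list $v$ of real numbers into a new list. Each new entry has one of the forms

$$g(v)/h(v)\qquad\text{or}\qquad\operatorname{sign}g(v),$$

where $g,h$ are real polynomials. A quotient with zero denominator is given the value zero. A *program of depth $D$ and size $S$* is a sequence of $D$ stages in which all lists, including the first, have length at most $S$, and all polynomials have degree at most $S$.

A *formula* of depth $D$ and size $S$ with $q$ auxiliary variables assigns such a program to each triple $(\varepsilon,\phi(x_a),\phi(x_b))$ with $\varepsilon>0$. The first list consists of $x$, a vector $y\in\mathbb R^q$, the values $f_i(x)$, and their partial derivatives up to some fixed order. The last list is a single number $P(x,y;\varepsilon)$.

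The program may depend in any way on the triple and on $n,m,\delta$. Its coefficients are unrestricted, and no charge is made for evaluating its polynomials. By Cramer's rule, one stage can solve many linear systems. Two stages compute $\max(0,a)=\frac12a(1+\operatorname{sign}a)$. A choice among alternatives is made by multiplying them by polynomials in the relevant signs.

Let

$$\mathscr L_\varepsilon:=\{(x,y)\in\mathscr E\times\mathbb R^q:P(x,y;\varepsilon)\le\phi(x_b)\}.$$

**Definition 2.2.** A formula is *exact* on a class of problems if each problem in the class admits an $\varepsilon^*>0$ such that, for $0<\varepsilon\le\varepsilon^*$:

- (E1) $P$ is continuously differentiable on $\mathscr E\times\mathbb R^q$;
- (E2) every global minimizer of $\phi$ is the $x$-component of a stationary point of $P$ in $\mathscr L_\varepsilon$;
- (E3) the $x$-component of every stationary point of $P$ in $\mathscr L_\varepsilon$ is critical.

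The function of [10], with its exponent $p$ equal to $2$, is a formula with $q=1$, constant depth and size polynomial in $n+m$. Theorems 3.1 and 3.5 of [10] show that it is exact under Assumptions 1 and 2 with $\delta=0$.

## 3. A lower bound on the size of exact formulas

We call a problem a *model problem* if every $f_i$ is the sum of $\frac12\|x\|^2$ and an affine function. We shall construct a curve of model problems along which the origin gains and loses optimality many times.

Fix integers $k\ge1$ and $B\ge2$. Put $N:=B^k$ and $t_l:=l/N$ for $l=0,\dots,N$. For $i=0,\dots,B$ define

$$Q_i(a,b,w):=B(B-i)\,a+Bi\,b-\big(i(B-i)+B^2-1\big)w .$$

The coefficients of $a$ and $b$ are nonnegative and have sum $B^2$. Expanding the squares gives

$$Q_i\big(1+s^2,\ 1+(1-s)^2,\ 1\big)=1+(Bs-i)^2. \tag{2}$$

For $v=(w,a_1,b_1,\dots,a_k,b_k)$ and $t\in\mathbb R$, set $a_0:=(1+t^2)w$ and $b_0:=(1+(1-t)^2)w$. Let $L(t)v$ be the vector with components

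$$\begin{aligned}
&Q_i(a_{j-1},b_{j-1},w)-a_j &&(1\le j\le k,\ i\text{ even}),\\
&Q_i(a_{j-1},b_{j-1},w)-b_j &&(1\le j\le k,\ i\text{ odd}),\\
&2a_k-3w .
\end{aligned}$$

The matrix $L(t)$ has $k(B+1)+1$ rows and $2k+1$ columns. Its entries are polynomials of degree at most two in $t$.

**Proposition 3.1.** *If $l$ is even, then $v\ge0$ and $L(t_l)v\ge0$ imply $v=0$. If $l$ is odd, there is a vector $v>0$ with $L(t_l)v>0$.*

**Proof.** Let $s_j:=\operatorname{dist}(B^jt_l,2\mathbb Z)$. Then $s_0=t_l$ and $s_j=\operatorname{dist}(Bs_{j-1},2\mathbb Z)$. The number $Bs_{j-1}$ lies between two consecutive integers of $[0,B]$, one even and one odd. Hence

$$\min_{i\text{ even}}|Bs_{j-1}-i|=s_j,\qquad \min_{i\text{ odd}}|Bs_{j-1}-i|=1-s_j, \tag{3}$$

where $0\le i\le B$.

Let $l$ be even, so that $s_k=0$, and suppose that $v\ge0$ and $L(t_l)v\ge0$. By (2), (3) and the monotonicity of $Q_i$ in $a$ and $b$, induction on $j$ gives

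$$a_j\le(1+s_j^2)w,\qquad b_j\le(1+(1-s_j)^2)w .$$

Thus $3w\le2a_k\le2w$. It follows that $w=0$, and then that $v=0$.

Let $l$ be odd, so that $s_k=1$. Put $\eta_0:=0$ and $\eta_j:=\frac14(2B^2)^{j-k}$ for $j\ge1$, and take

$$w=1,\qquad a_j=1+s_j^2-\eta_j,\qquad b_j=1+(1-s_j)^2-\eta_j .$$

Then $v>0$. By (2) and (3), the components of $L(t_l)v$ with index $j$ are at least $\eta_j-B^2\eta_{j-1}>0$. The last component equals $\frac12$. □

**Proposition 3.2.** *Let $r=\min(n,\delta)\ge4$ and $m\ge n+\delta+1$. There are an integer $N\ge((n+\delta)/r)^{\lfloor r/4\rfloor}$ and model problems $\phi_t$, $t\in\mathbb R$, such that:*

(i) *their coefficients are polynomials of degree at most two in $t$;*

(ii) *$\phi_t(0)=0$, and the defect is everywhere at most $\delta$;*

(iii) *among the values $t_l=l/N$, $l=0,\dots,N$, the origin minimizes $\phi_{t_l}$ precisely for the indices $l$ of one parity.*

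**Proof.** Put $\bar r:=\max(n,\delta)$, $k:=\lfloor r/4\rfloor$ and $B:=\lfloor(\bar r-1)/k\rfloor-1$. Then $L(t)$ has at most $\bar r$ rows and at most $r$ columns. Also

$$B\ge\frac{\bar r}{k}-2\ge\frac{4\bar r}{r}-2\ge\frac{n+\delta}{r}\ge2,$$

so $N=B^k$ is as large as required.

Let $A(t):=L(t)'$ if $n\ge\delta$, and $A(t):=-L(t)$ otherwise. This is a $\delta_0\times n_0$ matrix with $\delta_0\le\delta$ and $n_0\le n$. With $\hat x:=(x_1,\dots,x_{n_0})'$, take the functions

$$\tfrac12\|x\|^2+(A(t)\hat x)_i\quad(i\le\delta_0),\qquad \tfrac12\|x\|^2-x_j\quad(j\le n_0). \tag{4}$$

Complete the list with copies of $\frac12\|x\|^2-x_1-1$, which are never active. Then (i) holds and $\phi_t(0)=0$.

Consider a relation among the vectors $(\nabla f_i(x),-1)$ of the functions (4), with coefficients $\nu$ for the first group and $\mu$ for the second. The coefficients sum to zero, so the terms in $x$ cancel and $\mu=A(t)'\nu$. The space of relations therefore has dimension at most $\delta_0$, which proves (ii).

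By convexity, the origin is the minimizer if and only if it is critical. If $A=L'$, a multiplier exists at the origin if and only if $L\nu\ge0$ for some nonzero $\nu\ge0$. By Proposition 3.1, this happens at $t_l$ exactly when $l$ is odd. If $A=-L$, the origin is noncritical if and only if $Ld>0$ for some $d>0$. Again this happens exactly when $l$ is odd. □

We next show that a small program cannot follow so many alternations. A *sign set* of a finite family of polynomials is a nonempty set obtained by prescribing the sign, in $\{-1,0,1\}$, of each member. Basu, Pollack and Roy [5] proved that, for $s\ge1$ polynomials of degree at most $d\ge1$ in $p$ variables, the total number of connected components of all sign sets is at most

$$\sum_{j=0}^p\binom sj4^j\,d(2d-1)^{p-1}\ \le\ (10sd)^p. \tag{5}$$

**Proposition 3.3.** *Consider a program of depth $D$ and size $S\ge30$, with first list $\xi\in\mathbb R^p$, whose last stage produces only signs. The set of $\xi$ for which all these signs are nonnegative has at most $S^{p(D+3)^2}$ connected components.*

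**Proof.** For $j=0,\dots,D$ we construct a partition of $\mathbb R^p$ with two properties. First, each piece is a sign set of at most $3Sj$ polynomials of degree at most $S^{2j}$. Second, on each piece the list after stage $j$ has the form $(g_1/g_0,g_2/g_0,\dots)$, where the $g_i$ are polynomials in $\xi$ of degree at most $S^{2j}$ and $g_0$ does not vanish on the piece. For $j=0$ the only piece is $\mathbb R^p$.

Fix a piece at level $j$. After substitution, each of the at most $2S$ polynomials of stage $j+1$ has the form $\tilde g/g_0^S$, with $\deg\tilde g\le S^{2j+1}$. Divide the piece according to the signs of $g_0$ and of these $\tilde g$. By (5), the number of parts is at most

$$(10\cdot3S\cdot S^{2j+1})^p\le S^{(2j+3)p}.$$

On each part, every new entry is either a constant or a quotient of two of the $\tilde g$ with nonvanishing denominator. Passing to a common denominator gives degrees at most $S^{2j+2}$. This completes the induction.

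At level $D$ there are at most $S^{(D^2+2D)p}$ pieces. By (5), each has at most $(30DS^{2D+1})^p\le S^{(3D+2)p}$ components. The set in the statement is a union of pieces, and $D^2+5D+2\le(D+3)^2$. □

**Theorem 3.4.** *Let $r=\min(n,\delta)\ge4$ and $m\ge n+\delta+1$. Suppose that a formula of depth $D$ and size $S$ with $q$ auxiliary variables is exact on the model problems satisfying Assumptions 1 and 2. Then (1) holds.*

**Proof.** Take the problems of Proposition 3.2. Call $l$ *good* if the origin minimizes $\phi_{t_l}$, and *bad* otherwise. Good and bad indices alternate, and at least $N/2$ of them are good.

Each $\phi_{t_l}$ is coercive and vanishes at the origin, so we can choose $x_a,x_b$ with values $2$ and $1$. Fix an $\varepsilon$ below the thresholds of all $N+1$ problems. The formula then uses the same program for all of them. For any real $t$, let $P_t(x,y)$ be the output of this program on the data of $\phi_t$.

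We claim that there are $R,\eta>0$ such that

$$l\text{ good}:\quad\|\nabla P_{t_l}(0,y)\|\le\eta\ \text{ for some }y\text{ with }\|y\|\le R,\ P_{t_l}(0,y)\le1, \tag{6}$$

$$l\text{ bad}:\quad\|\nabla P_{t_l}(0,y)\|\ge4\eta\ \text{ for all }y\text{ with }\|y\|\le R,\ P_{t_l}(0,y)\le1. \tag{7}$$

Indeed, (E2) gives (6), with zero gradient, once $R$ is large. For bad $l$, the vectors $y$ in (7) form a compact set on which the gradient is continuous by (E1) and nonzero by (E3). This gives $\eta$.

The program may branch at the points of interest, so we use differences in place of derivatives. Let $d_t(y)\in\mathbb R^{n+q}$ have components

$$\frac{P_t\big((0,y)+he_i\big)-P_t(0,y)}{h},\qquad i=1,\dots,n+q .$$

By (E1), we can fix $h>0$ so that $\|d_{t_l}(y)-\nabla P_{t_l}(0,y)\|\le\eta$ for all $l$ and all $\|y\|\le R$. Define

$$Z:=\{(t,y)\in\mathbb R^{q+1}:\ \|y\|^2\le R^2,\ P_t(0,y)\le1,\ \|d_t(y)\|^2\le4\eta^2\}.$$

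By (6) and (7), $Z$ meets the hyperplane $t=t_l$ if and only if $l$ is good. Hence $Z$ has at least $N/2$ connected components.

On the other hand, $Z$ is described by a program of depth $D+2$ with first list $(t,y)$. Its first stage forms the input lists of $P_t$ at the $n+q+1$ points involved. Their entries are polynomials of degree at most two in $(t,y)$. The next $D$ stages run $n+q+1$ copies of the given program and carry $y$ along. The last stage takes the three signs that define $Z$.

Since $n+q+m\le S$, all lists have length at most $(n+q+1)S+q\le S^2$, and $S^2\ge30$. Proposition 3.3 now gives $N/2\le(S^2)^{(q+1)(D+5)^2}$. □

For a model problem, the values and gradients at one point determine all coefficients polynomially. Thus an evaluation of the data at other computed points can be simulated by a bounded number of stages, and offers no way around the theorem.

The same argument has a consequence under the original assumptions of [10]. Small exact formulas exist in that case, but they cannot be uniformly well conditioned.

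**Corollary 3.5.** *Let $n\ge4$ and $m\ge2n+1$. Consider the model problems with defect zero everywhere, affine coefficients in $[-1,1]$, $\phi(x_a)=2$ and $\phi(x_b)=1$. Suppose that a formula admits numbers $\varepsilon,c,C>0$, common to all these problems, such that (E1) holds and, with $x^*$ the minimizer of $\phi$:*

(i) *for some $y^*$ we have $P(x^*,y^*;\varepsilon)=\phi(x^*)$, and $\|\nabla P(x,y^*;\varepsilon)\|\le C\|x-x^*\|$ for $x\in\mathscr E$ with $\|x-x^*\|\le c$;*

(ii) *$\|\nabla P(x,y;\varepsilon)\|\ge c\|x-x^*\|$ on $\mathscr L_\varepsilon$.*

*Then $S^{2(q+1)(D+5)^2}\ge\frac12((m-1)/n)^{\lfloor n/4\rfloor}$.*

**Proof.** Use Proposition 3.2 with $\delta=m-n-1$. Multiply $A(t)$ by a small positive constant, so that its entries lie in $[-1,1]$ for $0\le t\le1$. This does not change which indices are good. Then add small constants $\beta_i$ to the functions (4).

The relations $\lambda$ among the vectors $(\nabla f_i(x),-1)$ do not depend on $x$. If the support of such a relation is active at some point, then $0=\lambda'f(x)=\lambda'\beta$. Hence all $N+1$ problems have defect zero everywhere when $\beta$ avoids finitely many hyperplanes.

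As $\beta\to0$, we have $\phi(0)\to0$, and the minimizers converge to the unperturbed ones by strong convexity. For bad $l$ they stay away from the origin, so (ii) gives (7) with an $\eta$ independent of $R$ and of the small vector $\beta$. For good $l$ they tend to the origin, and (i) gives

$$\|\nabla P(0,y^*)\|\le C\|x^*\|,\qquad P(0,y^*)\le\phi(0)+C\|x^*\|^2 .$$

Thus (6) holds for a suitable small $\beta$ and a large $R$. The rest of the proof of Theorem 3.4 applies unchanged. □

## 4. Construction of the function $P$

We now construct exact formulas with $q=0$. Assumption 1 is in force, and we treat two cases together.

- **Case A.** No condition is imposed on the defect.
- **Case B.** Assumption 2 holds with $1\le\delta\le m-2$.

We write $C_J$ for the columns of a matrix $C$ indexed by $J$, and $\operatorname{adj}$ for the adjugate. The letter $K$ denotes constants that may depend on the problem, but not on $\varepsilon$, on $x\in\mathscr C$ or on $\lambda\in\Delta$.

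**Proposition 4.1.** *Let $C$ have columns $c_1,\dots,c_m$, and let $\sigma\in\{-1,1\}^m$. If the system $\sigma_ic_i'v>0$, $i=1,\dots,m$, is solvable, then it has a solution*

$$v=C_J\operatorname{adj}(C_J'C_J)\,\sigma_J\qquad\text{with }|J|=\operatorname{rank}C .$$

**Proof.** The polyhedron $\{v\in\operatorname{range}C:\sigma_ic_i'v\ge1\text{ for all }i\}$ is nonempty and contains no line. It therefore has a vertex. This vertex satisfies $C_J'v=\sigma_J$ for a set $J$ indexing a basis of the range, so it equals $C_J(C_J'C_J)^{-1}\sigma_J$. Multiply it by $\det(C_J'C_J)>0$. □

Put $\gamma_i(x):=\sum_j\max(0,f_j(x)-f_i(x))^2$. This function is continuously differentiable and vanishes if and only if $i\in I_A(x)$. On $\mathscr C$ it is at most $K(\phi-f_i)$. Define a matrix $G(x)$ with columns $g_i(x)$, and a family $\mathscr J$ of subsets of $\{1,\dots,m\}$, by

$$\begin{aligned}
&\text{Case A:}&&g_i:=(\nabla f_i,\gamma_i)\in\mathbb R^{n+1},&&\mathscr J:=\{J:1\le|J|\le n+1\};\\
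&\text{Case B:}&&g_i:=(\nabla f_i,\gamma_ie_i)\in\mathbb R^{n+m},&&\mathscr J:=\{J:|J|\ge m-\delta-1\}.
\end{aligned}$$

In both cases, $\lambda\in\Delta$ is a multiplier at $x$ if and only if $G(x)\lambda=0$. Moreover,

$$\|G\lambda\|\le\|\nabla f\lambda\|+K(\phi-\lambda'f)\qquad\text{on }\mathscr C\times\Delta. \tag{8}$$

In Case B, the kernel of $G(x)$ consists of the vectors supported on $I_A(x)$ with $\nabla f(x)\lambda=0$. The further equation $u'\lambda=0$ reduces its dimension to the defect. Hence

$$\operatorname{rank}G(x)\ge m-\delta-1\qquad(x\in\mathscr C,\text{ Case B}). \tag{9}$$

For any matrix $G$ of the same shape, let

$$\Gamma(G):=\sum_{J\in\mathscr J}\ \prod_{i=1}^m\max\big(0,\ g_i'G_J\operatorname{adj}(G_J'G_J)\,u_J\big)^2,$$

and put $\rho(x):=\Gamma(G(x))$.

**Proposition 4.2.** *The function $\rho$ is continuously differentiable and is positive at every noncritical point of $\mathscr C$. Moreover, $0\le\rho(x)\le K\|G(x)\lambda\|$ on $\mathscr C\times\Delta$.*

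**Proof.** Both $\Gamma$ and $G(\cdot)$ are continuously differentiable. If $x\in\mathscr C$ is not critical, Gordan's theorem shows that $G(x)'v>0$ is solvable. The set $J$ supplied by Proposition 4.1 belongs to $\mathscr J$, by (9) in Case B, and its term in $\Gamma$ is positive.

If a matrix annihilates some $\lambda\in\Delta$, no vector has a positive product with all its columns, so $\Gamma$ vanishes at that matrix. In particular, $\Gamma(G-G\lambda u')=0$. The estimate follows because $\Gamma$ is Lipschitz on bounded sets. □

Next we define weights $w_\alpha(x)$ and matrices $H_\alpha(x)$, indexed by a finite set $\mathscr A$. In Case A there is a single index, with $w_\alpha=1$ and $H_\alpha=I$. In Case B, $\mathscr A$ consists of the subsets $\alpha$ of $\{1,\dots,m\}$ with $m-\delta-1$ elements, and

$$\tau_\alpha:=\det(G_\alpha'G_\alpha),\qquad W_\alpha:=\operatorname{adj}(G_\alpha'G_\alpha)G_\alpha',$$

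$$w_\alpha:=\frac{\tau_\alpha^2}{\sum_{\beta\in\mathscr A}\tau_\beta^2},\qquad H_\alpha:=\begin{pmatrix}W_\alpha\\ \tau_\alpha I-G_\alpha W_\alpha\end{pmatrix}.$$

The denominator is positive on $\mathscr C$ by (9). In both cases, $H_\alpha(x)$ is injective when $w_\alpha(x)>0$. Each $w_\alpha$ is the square of a continuously differentiable function near $\mathscr C$, so that

$$\sum_\alpha w_\alpha=1,\qquad\|\nabla w_\alpha\|\le K\sqrt{w_\alpha}. \tag{10}$$

Let

$$E_\alpha(x):=\begin{pmatrix}H_\alpha(x)G(x)\\ \rho(x)I\end{pmatrix}.$$

By Proposition 4.2,

$$\|E_\alpha\lambda\|\le K\|G\lambda\|\qquad\text{on }\mathscr C\times\Delta. \tag{11}$$

Finally, we define

$$F_\alpha(x,\lambda):=\lambda'f(x)-\frac\varepsilon2\|E_\alpha(x)\lambda\|^2,\qquad P_\alpha(x):=\max_{\lambda\in\Delta}F_\alpha(x,\lambda),$$

$$P(x;\varepsilon):=\sum_{\alpha\in\mathscr A}w_\alpha(x)P_\alpha(x). \tag{12}$$

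The matrices $H_\alpha$ are chosen so that each $E_\alpha'E_\alpha$ differs from a multiple of the identity by a matrix of low rank. Section 6 uses this to evaluate the maxima in closed form.

**Proposition 4.3.** *For every $\varepsilon>0$, the function $P$ is continuously differentiable on $\mathscr E$. For any maximizers $\lambda_\alpha$ of $F_\alpha(x,\cdot)$,*

$$\nabla P=\sum_\alpha w_\alpha\nabla_xF_\alpha(x,\lambda_\alpha)+\sum_\alpha(P_\alpha-\phi)\nabla w_\alpha. \tag{13}$$

*At every critical point in $\mathscr E$ we have $P=\phi$ and $\nabla P=0$.*

**Proof.** The functions $F_\alpha$ and $\nabla_xF_\alpha$ are continuous, and $\Delta$ is compact. By Danskin's theorem [8], $P_\alpha$ is locally Lipschitz, and its derivative in a direction $d$ is the largest value of $\nabla_xF_\alpha(x,\lambda)'d$ over the maximizers $\lambda$.

If $x\in\mathscr E$ is not critical, then $\rho(x)>0$. Thus $F_\alpha(x,\cdot)$ is strictly concave and has a unique maximizer.

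If $x$ is critical, a multiplier gives $F_\alpha=\phi(x)$ by (11). Since $F_\alpha\le\phi$, we have $P_\alpha(x)=\phi(x)$, and every maximizer satisfies $E_\alpha\lambda=0$. If also $w_\alpha(x)>0$, then $G\lambda=0$. Hence $\nabla f\lambda=0$ and $\nabla_xF_\alpha(x,\lambda)=0$.

Thus, on the open set $\{x\in\mathscr E:w_\alpha(x)>0\}$, all maximizers give the same vector $\nabla_xF_\alpha$, and this vector is $\nabla P_\alpha$. It is bounded. It is also continuous, because the set of maximizers has a closed graph.

Where $w_\alpha=0$, we have $\nabla w_\alpha=0$. The product $w_\alpha P_\alpha$ therefore has gradient zero at such a point, and its gradient at nearby points tends to zero. So each product is continuously differentiable on $\mathscr E$. Summing and using $\sum_\alpha\nabla w_\alpha=0$ gives (13), from which the last assertion follows. □

## 5. Stationary points and minimum points of $P$

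**Theorem 5.1.** *In Cases A and B, for all sufficiently small $\varepsilon>0$, the stationary points of $P$ in $\mathscr E$ are precisely the critical points of $\phi$ in $\mathscr E$.*

**Proof.** One inclusion is in Proposition 4.3. For the other, fix $x\in\mathscr E$ and maximizers $\lambda_\alpha$, and put

$$\pi_\alpha:=\|E_\alpha\lambda_\alpha\|,\qquad\pi:=\Big(\sum_\alpha w_\alpha\pi_\alpha^2\Big)^{1/2},\qquad\bar\lambda:=\sum_\alpha w_\alpha\lambda_\alpha\in\Delta .$$

The optimality of $\lambda_\alpha$ implies, for every $\nu\in\Delta$,

$$(\nu-\lambda_\alpha)'f\le\varepsilon\,(E_\alpha\lambda_\alpha)'E_\alpha(\nu-\lambda_\alpha)\le\varepsilon\big(\pi_\alpha\|E_\alpha\nu\|-\pi_\alpha^2\big). \tag{14}$$

First take $\nu=e_i$ with $i\in I_A(x)$. Since $E_\alpha$ is bounded on $\mathscr C$, we obtain

$$0\le\phi-\lambda_\alpha'f\le K\varepsilon\pi_\alpha,\qquad0\le\phi-P_\alpha\le K\varepsilon\pi_\alpha. \tag{15}$$

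Next take $\nu=\bar\lambda$, multiply (14) by $w_\alpha$, and sum over $\alpha$. The left side vanishes, so (11) gives $\pi^2\le K\pi\|G\bar\lambda\|$. Therefore

$$\pi\le K\|G\bar\lambda\|. \tag{16}$$

We also have $\|\nabla_xF_\alpha(x,\lambda_\alpha)-\nabla f\lambda_\alpha\|\le K\varepsilon\pi_\alpha$. Together with (10), (13) and (15), this yields

$$\|\nabla P-\nabla f\bar\lambda\|\le K\varepsilon\sum_\alpha\big(w_\alpha+\sqrt{w_\alpha}\big)\pi_\alpha\le K\varepsilon\pi .$$

If $\nabla P(x)=0$, then (8), (15) and (16) give

$$\|G\bar\lambda\|\le K\varepsilon\pi\le K'\varepsilon\|G\bar\lambda\|,$$

with $K'$ independent of $x$ and $\varepsilon$. For $\varepsilon<1/K'$ it follows that $G\bar\lambda=0$, so $x$ is critical. □

**Theorem 5.2.** *In Cases A and B, for all sufficiently small $\varepsilon>0$:*

(a) *$\mathscr L_\varepsilon$ is nonempty and compact;*

(b) *$P$ and $\phi$ have the same global minimizers and the same minimum value on $\mathscr E$;*

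(c) *every local minimizer of $P$ in $\mathscr E$ is a local minimizer of $\phi$.*

*In particular, (E1)–(E3) hold.*

**Proof.** By (15), $\phi-K\varepsilon\le P\le\phi$ on $\mathscr E$. Thus $\mathscr L_\varepsilon$ contains $x_b$ and lies in $\{x:\phi(x)\le\phi(x_b)+K\varepsilon\}$. For small $\varepsilon$ the latter set is a compact subset of $\mathscr E$, and (a) follows from the continuity of $P$.

By (a), $P$ attains its minimum on $\mathscr E$. Any minimizer $\bar x$ is critical by Theorem 5.1, so

$$\min P=\phi(\bar x)\ge\min\phi\ge\min P .$$

Together with $P\le\phi$, this proves (b).

A local minimizer $\bar x$ of $P$ is also critical. Hence $\phi(\bar x)=P(\bar x)\le P(x)\le\phi(x)$ near $\bar x$, which proves (c). □

## 6. The size of $P$

**Theorem 6.1.** *There are absolute constants $D_0$ and $C_0$ such that the function (12) is given on $\mathscr E$ by a formula of depth $D_0$, with no auxiliary variables and only first derivatives, of size at most*

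$$\Big[n\Big(2+\frac m\kappa\Big)^\kappa\Big]^{C_0}.$$

*Here $\kappa=n$ in Case A and $\kappa=\delta$ in Case B.*

**Proof.** Put $X:=(2+m/\kappa)^\kappa$, so that $X\ge\max(2^\kappa,m)$. The number of subsets of $\{1,\dots,m\}$ with at most $6\kappa$ elements is at most

$$\binom{m+6\kappa}{6\kappa}\le\big(e(1+m/\kappa)\big)^{6\kappa}\le X^{18}. \tag{17}$$

This bounds $|\mathscr J|$ and $|\mathscr A|$, after passing to complements in Case B. From their definitions, $G$, $\rho$, the weights $w_\alpha$ and the matrices $M_\alpha:=E_\alpha'E_\alpha$ are computed in a bounded number of stages of size polynomial in $nX$. The same holds for $\phi=\sum_i\chi_if_i/\sum_i\chi_i$, where $\chi_i:=1-\operatorname{sign}\gamma_i$.

If $\rho(x)=0$, then $x$ is critical and $P=\phi$. It remains to compute the numbers $P_\alpha(x)$ when $\rho(x)>0$.

We first write

$$M_\alpha=\theta I+M^0,\qquad\theta>0,\qquad\operatorname{range}M^0\subseteq\operatorname{range}U,$$

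with an explicit matrix $U$ having at most $4\kappa$ columns. In Case A, take $\theta=\rho^2$ and $U=G'$. In Case B, we have

$$H_\alpha G_\alpha=\begin{pmatrix}\tau_\alpha I\\0\end{pmatrix}.$$

So the principal block of $M_\alpha$ indexed by $\alpha$ is $\theta I$, with $\theta=\tau_\alpha^2+\rho^2$. We may then take for $U$ the $2\delta+2$ columns $e_j$ and $M_\alpha e_j$, $j\notin\alpha$.

The unique maximizer $\lambda$ of $F_\alpha(x,\cdot)$ is characterized by the existence of $z\in\mathbb R$ with

$$\lambda\in\Delta,\qquad f_i-\varepsilon(M_\alpha\lambda)_i\le z\ \text{ for all }i,\ \text{ with equality if }\lambda_i>0. \tag{18}$$

It follows that $\varepsilon\theta\lambda_i=\max(0,f_i-z-\varepsilon(M^0\lambda)_i)$. Let $c_i$ be the vector formed by $f_i$, the number $1$ and the $i$th row of $U$. Then the support of $\lambda$ is $\{i:c_i'v>0\}$ for a vector $v$ whose second entry is $-z$. Decreasing this entry slightly keeps the same set and makes all $c_i'v$ nonzero. By Proposition 4.1, the support is therefore one of the sets

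$$I(J,\sigma_J):=\{i:c_i'C_J\operatorname{adj}(C_J'C_J)\sigma_J>0\},\qquad1\le|J|\le6\kappa,\quad\sigma_J\in\{-1,1\}^J .$$

By (17), there are at most $X^{24}$ pairs $(J,\sigma_J)$.

For all $\alpha$ and all these pairs simultaneously, compute the indicator of $I=I(J,\sigma_J)$ by sign tests. Then apply Cramer's rule to the system

$$\lambda_i=0\ \ (i\notin I),\qquad\varepsilon(M_\alpha\lambda)_i+z=f_i\ \ (i\in I),\qquad u'\lambda=1 .$$

Since $M_\alpha$ is positive definite, this system is nonsingular whenever $I$ is nonempty. Test (18) for each result. At least one candidate passes, and every candidate that passes is the maximizer. Thus $P_\alpha$ is the average of $F_\alpha$ over the candidates that pass.

Finally, form (12), and select between it and $\phi$ according to the sign of $\rho$. Each operation takes a bounded number of stages, and all degrees and list lengths are polynomial in $nX$. □

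We can now combine the two bounds.

**Theorem 6.2.** *Fix $D\ge D_0$ and $q\ge0$, and consider formulas of depth at most $D$ with at most $q$ auxiliary variables. There are constants $c_1,c_2>0$, depending only on $D$ and $q$, with the following properties.*

(a) *Let $n,\delta\ge1$ and $m=n+\delta+1$. The least size $S^*$ of a formula that is exact on all problems satisfying Assumptions 1 and 2 obeys*

$$\binom{n+\delta}{\delta}^{c_1}\le S^*\le\binom{n+\delta}{\delta}^{c_2}.$$

(b) *Let $m\ge2n+1$. The least size $S^*$ of a formula that is exact on all problems satisfying Assumption 1 obeys*

$$(m/n)^{c_1n}\le S^*\le(m/n)^{c_2n}.$$

**Proof.** Put $r=\min(n,\delta)$ and $b:=(n+\delta)/r\ge2$. Then

$$b^r\le\binom{n+\delta}{\delta}\le(eb)^r\le b^{5r/2}. \tag{19}$$

If $r\ge4$, the lower bound in (a) follows from (1) and (19), since $\lfloor r/4\rfloor\ge r/7$ and $S^*\ge2$. If $r\le3$, it follows from $\binom{n+\delta}{\delta}\le(n+\delta)^3$ and $S^*\ge m$.

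For the upper bound, apply Theorems 5.2 and 6.1, in Case A if $n\le\delta$ and in Case B otherwise. Then $\kappa=r$ and $2+m/r\le3+b\le b^3$. Since also $n\le\binom{n+\delta}{\delta}$, the bound follows from (19).

For (b), put $\delta=m-n-1\ge n$. The lower bound in (a) applies because the class of problems is larger. The upper bound applies because Case A does not use Assumption 2. It remains to use (19) with $r=n$, noting that $b\le m/n\le b^2$. □

## 7. Conclusions

The independence assumption of [10] can be relaxed to any fixed defect at polynomial cost. For formulas of bounded depth with a bounded number of auxiliary variables, this is the limit: along a sequence of dimensions with $m=n+\delta+1$, polynomial size is possible if and only if $\min(n,\delta)$ is bounded. For $\delta=n$, inequality (1) shows that any formula of polynomial size needs $(q+1)D^2=\Omega(n/\log n)$. With one auxiliary variable, as in [10], it therefore needs $\Omega(\sqrt{n/\log n})$ successive stages, even if each stage solves polynomially many linear systems.

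The lower bound concerns rational operations and sign tests, and it does not cover square roots or exponentials. It relies on (E3), so it does not apply to functions required to preserve only the minimizers. We have not shown that its dependence on $D$ and $q$ is optimal. The function (12) establishes the order of the size, and we make no claim about its numerical efficiency or its second-order properties.
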